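# The method of successive averages with pairwise route swapping need not converge to a single equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

For continuously differentiable monotone costs, pairwise route swapping approaches the set of user equilibria, both in continuous time and under the method of successive averages (MSA). It is shown that this cannot be improved to convergence of the flows themselves. A network with affine, monotone, asymmetric costs is constructed in which, from an open set of starting points, neither the route flows nor the link flows have a limit. This holds in continuous time and for every sequence of step lengths in $(0,1]$ with divergent sum. In the long run the flows move a fixed distance whenever day-to-day time is multiplied by a fixed factor. In continuous time, no continuously differentiable monotone cost allows movement of a faster order. By contrast, for separable, continuous, non-decreasing link costs the route flows are shown to converge, and the average number of swaps per traveller is bounded in terms of the network topology alone. The discrete version of this second result assumes Lipschitz costs and small steps with divergent sum.

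## 1 Introduction

A steady state traffic model usually has many equilibrium route flow vectors. An assignment process may therefore converge in two senses: its distance from the equilibrium set may tend to zero, or the flows may tend to one equilibrium. Only in the second case do the calculated flows eventually stop depending on when the calculation is terminated.

Smith (1984) proved convergence in the first sense for pairwise route swapping with continuously differentiable monotone costs, and Hofbauer and Sandholm (2009) extended this to wide classes of dynamics. Building on Powell and Sheffi (1982), Mounce and Carey (2015) treated step lengths that tend to zero and have divergent sum, such as those of MSA. They define global convergence of the continuous system in the second sense. However, the argument for their Theorem 5 concerns only the size of the swap vector, and so addresses the first. It rests on a descent inequality that is cubic in the swap vector. The corresponding bound on the speed of the flows at day-to-day time $\tau$ is of order $1/\tau$, which just fails to be integrable.

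This paper shows that the gap cannot be closed, even for affine costs and whatever admissible step lengths are used. Section 2 gives the model. Section 3 considers networks in which the cost differences oscillate with amplitude at least of order $1/\tau$. Each oscillation displaces the flows slightly along the equilibrium set, according to an averaged vector field. Section 4 constructs a network in which this field keeps the flows in a region where it never vanishes, and this gives the main result, Theorem 1. The costs in the example are asymmetric and not strictly monotone. Section 5 shows that no such example exists with separable, continuous, non-decreasing link costs (Lipschitz, with small steps, in the discrete case).

The closest earlier examples concern different processes or non-monotone costs. Moon (2026) showed that fictitious play, the counterpart in game theory of MSA with all or nothing assignment, can fail to converge to a point in zero-sum games. Bolte et al. (2024) constructed smooth convex functions on which the Frank-Wolfe iterates do not converge. Both of these processes use a discontinuous best response, whereas the pairwise swap vector in the present example is Lipschitz and vanishes at every equilibrium. Hofbauer and Sandholm (2011) used cycling and duplicated strategies to obtain non-convergence for dynamics including Smith's, but their games are not monotone and their trajectories stay away from equilibrium. On the positive side, Li et al. (2024) identified the limiting route flows of a cumulative logit process, and studied those of Smith's process numerically. No earlier example appears to be known in which Smith's process with smooth monotone costs has no limit.

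## 2 The steady state model and its route swap processes

Each origin-destination (OD) pair $k$ has a demand $\rho_k>0$ and a set of routes $R_k$. There are $N$ routes in all, and $r\sim s$ means that $r$ and $s$ serve the same OD pair. The feasible set is
$$D=\Big\{X\in\mathbb R^N_+:\sum_{r\in R_k}X_r=\rho_k\text{ for all }k\Big\}.$$
If $A$ is the link-route incidence matrix and $c$ is the link cost vector, the route cost vector is $C(X)=A^Tc(AX)$. It is *monotone* if $(C(X)-C(X'))\cdot(X-X')\ge0$ for all $X,X'\in D$.

Write $t_+=\max\{t,0\}$, and let $\delta_{rs}$ be the $s$th unit vector minus the $r$th. The pairwise swap vector is
$$\phi(X)=\sum_{r\sim s}X_r(C_r(X)-C_s(X))_+\,\delta_{rs},$$
where the sum is over ordered pairs. Its zeros are the user equilibria. The continuous and discrete processes are
$$\frac{dX}{d\tau}=\phi(X),\qquad X(0)=X^0,\tag{1}$$
$$X^{n+1}=X^n+\alpha_n\phi(X^n).\tag{2}$$
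In (2) it is always assumed that $\alpha_n>0$ and that $\tau_n=\alpha_0+\dots+\alpha_{n-1}\to\infty$. MSA is the case $\alpha_n=1/(n+1)$.

The total rate of swapping and Smith's objective function are
$$G(X)=\sum_{r\sim s}X_r(C_r-C_s)_+,\qquad V(X)=\sum_{r\sim s}X_r(C_r-C_s)_+^2 .$$
With $B=\sum_k|R_k|\rho_k$, the Cauchy-Schwarz inequality gives
$$\|\phi\|\le\sqrt2\,G,\qquad G\le\sqrt{BV}.\tag{3}$$

The first lemma is a form of the descent inequality of Smith (1984).

**Lemma 1.** *If $C$ is continuously differentiable and monotone, then $\nabla V\cdot\phi\le-B^{-1/2}V^{3/2}$, and $G(X(\tau))\le2B/\tau$ along (1). If $C$ is also affine, there is a constant $L$ such that*
$$V(X+\alpha\phi(X))\le V(X)-\alpha B^{-1/2}V(X)^{3/2}+L\alpha^2V(X)\tag{4}$$
*whenever $\alpha>0$ and both points lie in $D$.*

*Proof.* Put $\Psi_r=\sum_{s:s\sim r}(C_r-C_s)_+^2$. Differentiation gives
$$\nabla V\cdot\phi=-2\phi^TC'\phi+\sum_{r\sim s}X_r(C_r-C_s)_+(\Psi_s-\Psi_r).$$
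The first term is non-positive by monotonicity. If $C_r>C_s$ then $\Psi_r-\Psi_s\ge(C_r-C_s)^2$. Hence, by Hölder's inequality,
$$\nabla V\cdot\phi\le-\sum_{r\sim s}X_r(C_r-C_s)^3_+\le-B^{-1/2}V^{3/2}.$$
Integration gives $\sqrt V\le2\sqrt B/\tau$, and (3) then bounds $G$. For affine $C$ the gradient of $V$ is Lipschitz on $D$, so (4) follows from $\|\phi\|^2\le2BV$. $\square$

## 3 Averaging of the route swap process near equilibrium

Consider a network in which every route is a single link, and the routes of each OD pair are grouped into *bundles*. In sections 3 and 4 the indices $r$ and $s$ refer to bundles. Bundle $r$ has a rational weight $m_r>0$ and a vector $a_r\in\mathbb R^2$. It consists of $Mm_r$ links, where $M$ is a common denominator of the weights.

Let $Y_r$ be the total flow on bundle $r$, let $b\in\mathbb R^2$, and let $J$ be the anticlockwise rotation through a right angle. Each link of bundle $r$ has cost
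$$c_0+\frac{\gamma}{M}\,a_r\cdot w(Y),\qquad\text{where}\quad w(Y)=J\Big(\sum_sY_sa_s-b\Big).\tag{5}$$
Here $\gamma>0$ is a scale factor, and $c_0$ is large enough to make all costs positive on $D$. These costs are affine with a skew-symmetric Jacobian, so they are monotone.

Treating $Y$ and $w$ as independent variables, define
$$\Phi(Y,w)=\sum_{r\sim s}Y_rm_s\big((a_r-a_s)\cdot w\big)_+\delta_{rs},\qquad H(Y,w)=\frac12\sum_{r\sim s}Y_rm_s\big((a_r-a_s)\cdot w\big)_+^2 .$$
When $\gamma=1$, the bundle totals of $\phi$ are $\Phi(Y,w(Y))$, and $MV=2H(Y,w(Y))$. Also
$$\sum_r\Phi_r(Y,w)\,a_r=-\nabla_wH(Y,w).\tag{6}$$

Let $E$ be the set of feasible $Y$ with $w(Y)=0$. All costs are equal on $E$, so it consists of equilibria. Suppose that
$$H(Y,w)>0\quad\text{for all }Y\in E\text{ and }w\ne0.\tag{7}$$
Write $e(\theta)=(\cos\theta,\sin\theta)$ and $\omega(Y,\theta)=2H(Y,e(\theta))$. For $Y$ near $E$, define the *averaged swap vector*
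$$F(Y)=\frac1{\sqrt{2\pi}}\int_{\mathbb R^2}\Phi(Y,w)\,e^{-H(Y,w)}\,dw=\frac12\int_0^{2\pi}\frac{\Phi(Y,e(\theta))}{\omega(Y,\theta)^{3/2}}\,d\theta .\tag{8}$$
The two expressions agree because $\int_0^\infty t^2e^{-\omega t^2/2}dt=\sqrt{\pi/2}\,\omega^{-3/2}$.

**Definition 1.** *Let $f$ be a continuous vector field on a subset $\Sigma$ of a Euclidean space. A trap for $f$ in $\Sigma$ is a compact set $T=\{y\in\Sigma:g_i(y)\le0\text{ for all }i\}$, given by finitely many continuously differentiable functions on that space, such that:*

1. *$f$ has no zero in $T$;*
2. *$\nabla g_i\cdot f<0$ at each point of $T$ where $g_i=0$;*
3. *at some point of $T$ all the $g_i$ are negative.*

By compactness, $T$ remains a trap if $f$ is changed by a sufficiently small amount, uniformly on $T$.

The next lemma uses the classical idea of averaging over a fast angle (see Sanders et al., 2007). A direct proof is given, since $\phi$ is not differentiable and the step lengths are arbitrary.

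**Lemma 2.** *Suppose that (7) holds and that $F$ has a trap in $E$. Then, for a suitable $\gamma$, there are a neighbourhood $U$ in $D$ of an equilibrium and constants $c,d>0$ and $\kappa>1$ with the following property. For each non-equilibrium $X^0\in U$ there is a $\tau_*$ such that, for all step lengths in $(0,1]$, the iterates (2) stay in $D$ and satisfy*
$$\|\phi(X^n)\|\ge\frac c{\tau_n},\qquad\max_{m:\ \tau_n\le\tau_m\le\kappa\tau_n}\|X^m-X^n\|\ge d\tag{9}$$
*whenever $\tau_n\ge\tau_*$. The equilibria in $U$ are the points of $U$ where $w=0$.*

*Proof.* Changing $\gamma$ only rescales the step lengths. It therefore suffices to take $\gamma=1$ and $\alpha_n\le\eta^2$ for a small $\eta>0$, and afterwards to set $\gamma=\eta^2$. The constants $c_i>0$ and those implied by $O(\cdot)$ below do not depend on $\eta$, on $X^0$ or on the step lengths.

By (7), $\omega$ is bounded away from zero on some compact neighbourhood $\mathcal O$ of $E$ in the set of feasible bundle flows. On $\mathcal O$ the amplitude
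$$\epsilon(Y)=\sqrt{2H(Y,w(Y))}$$
lies between two positive multiples of $\|w(Y)\|$. Put $\mathcal O_\eta=\{Y\in\mathcal O:\epsilon(Y)\le\eta\}$, $\epsilon_n=\epsilon(Y^n)$ and $w^n=w(Y^n)$.

*Step 1: the amplitude stays small.* Let $Y^n\in\mathcal O_\eta$. Each route loses a fraction $O(\alpha_n\eta)$ of its flow, so $X^{n+1}\in D$. Also $w^{n+1}=O(\eta)$, so $Y^{n+1}\in\mathcal O$. By (4),
$$\epsilon_{n+1}^2\le\epsilon_n^2\,(1-c_1\alpha_n\epsilon_n+L\alpha_n^2).$$
For small $\eta$ the bracket is at most $1$ if $\epsilon_n\ge\eta/2$, and at most $4$ in any case. Hence $Y^{n+1}\in\mathcal O_\eta$.

*Step 2: the amplitude decays slowly.* By (6),
$$w^{n+1}-w^n=-\alpha_nJ\nabla_wH(Y^n,w^n),\tag{10}$$
which is perpendicular to $\nabla_wH(Y^n,w^n)$. As a function of $w$, $H$ is convex and has a Lipschitz gradient. Therefore
$$0\le H(Y^n,w^{n+1})-H(Y^n,w^n)\le O(\alpha_n^2\epsilon_n^2).$$
Since $Y^{n+1}-Y^n=O(\alpha_n\epsilon_n)$, replacing $Y^n$ by $Y^{n+1}$ changes $H$ by a further $O(\alpha_n\epsilon_n^3)$. Thus
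$$\epsilon_{n+1}=\epsilon_n(1+O(\alpha_n\eta)),\qquad \epsilon_{n+1}\ge\epsilon_n(1-O(\alpha_n\epsilon_n)).$$
If $\epsilon_0>0$, the second relation gives
$$1/\epsilon_n\le1/\epsilon_0+c_2\tau_n .\tag{11}$$
By (6) and the identity $w\cdot\nabla_wH=2H$, we have $\|\phi(X^n)\|\ge c_3\epsilon_n$. This proves the first part of (9).

*Step 3: one revolution.* By (10) and the same identity, the argument $\theta_n$ of $w^n$ can be chosen so that
$$\theta_n-\theta_{n+1}=\alpha_n\omega(Y^n,\theta_n)+O(\alpha_n^2).$$
Since $\|w^n\|=\epsilon_n\,\omega(Y^n,\theta_n)^{-1/2}$, it follows that
$$Y^{n+1}-Y^n=\epsilon_n(\theta_n-\theta_{n+1})\left(\frac{\Phi(Y^n,e(\theta_n))}{\omega(Y^n,\theta_n)^{3/2}}+O(\eta)\right).\tag{12}$$
Let $n_0=0$, and let $n_{j+1}$ be the first $n$ with $\theta_n\le\theta_{n_j}-2\pi$. This exists because $\tau_n\to\infty$, and $\tau_{n_{j+1}}-\tau_{n_j}=O(1)$. Between these two indices, $\epsilon_n=\epsilon_{n_j}(1+O(\eta))$ and $Y^n=Y^{n_j}+O(\eta)$. Summing (12) therefore gives a Riemann sum of mesh $O(\eta)$ for the second integral in (8), whose integrand is Lipschitz in $(Y,\theta)$. Hence
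$$Y^{n_{j+1}}=Y^{n_j}+2\epsilon_{n_j}\big(F(Y^{n_j})+O(\eta)\big).\tag{13}$$

*Step 4: the flows are trapped.* Let the functions $g_i$ define the trap $T$, and put
$$T_\eta=\{Y\in\mathcal O_\eta:g_i(Y)\le0\text{ for all }i\}.$$
These compact sets decrease to $T$ as $\eta\downarrow0$. So there is a $\sigma>0$ such that, for all small $\eta$, we have $\|F\|\ge\sigma$ on $T_\eta$, and $\nabla g_i\cdot F\le-\sigma$ at each point of $T_\eta$ where $g_i\ge-\sigma$.

Suppose that $Y^{n_j}\in T_\eta$ and that $\eta$ is small. If $g_i(Y^{n_j})\ge-\sigma$, then (13) decreases $g_i$. Otherwise $g_i$ stays negative, because it changes by $O(\eta)$. Thus $Y^{n_{j+1}}\in T_\eta$.

By part 3 of Definition 1, some equilibrium has a neighbourhood $U$ in $D$ whose bundle flows lie in $T_\eta$. For non-equilibrium $X^0\in U$, every $Y^{n_j}$ lies in $T_\eta$.

*Step 5: the flows keep moving.* Choose $d_0>0$ so that $\|F(Y)-F(Y')\|\le\sigma/4$ whenever $Y,Y'\in\mathcal O$ and $\|Y-Y'\|\le d_0$. Take $\eta$ so small that the $O(\eta)$ term in (13) has norm at most $\sigma/4$.

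Let $j_1$ and $j_2$ be the first and last $j$ with $\tau_{n_j}\in[\tau_n,\kappa\tau_n]$. Suppose that the corresponding points $Y^{n_j}$ all lie within $d_0$ of $Y^{n_{j_1}}$. Then each increment (13) between them has a component of at least $\sigma\epsilon_{n_j}$ in the direction of $F(Y^{n_{j_1}})$. By (11) and the bounded duration of a revolution,
$$d_0\ge\sigma\sum_{j=j_1}^{j_2-1}\epsilon_{n_j}\ge c_4\sum_{j=j_1}^{j_2-1}\frac{\tau_{n_{j+1}}-\tau_{n_j}}{\tau_{n_j}}\ge c_4\log\frac\kappa2$$
once $\tau_n$ exceeds a threshold depending only on $\epsilon_0$. Fix $\kappa$ so large that this is impossible. Then some $Y^m$ with $\tau_m\in[\tau_n,\kappa\tau_n]$ is at least $d_0/2$ from $Y^n$. Since $Y$ is a linear function of $X$, the second part of (9) follows. $\square$

## 4 Non-convergence of the route swap processes with affine monotone costs

It remains to find a network whose averaged swap vector has a trap. Firstly a trap is found for a vector field in three dimensions. A network is then built whose averaged swap vector reproduces this field as accurately as required.

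For $z\in(0,\infty)^3$ put
$$\xi_1=(1+z_1)^{-1/2},\qquad\xi_2=(1+z_2+z_3)^{-1/2},\qquad\xi_3=(1+z_3)^{-1/2},$$
and let $q(t)=t-t(1+5t^2)^{-1/2}$. Define $f=(f_1,f_2,f_3)$ by
$$f_1=\Lambda(\xi_1+\xi_2-1),\qquad f_2=\tfrac32q(\xi_1)+\xi_2-\xi_3,\qquad f_3=\tfrac1{100}\big(\tfrac12\xi_2+\xi_3-1\big).\tag{14}$$

**Lemma 3.** *If the integer $\Lambda$ is large enough, then $f$ has a trap $T$ in $(0,\infty)^3$.*

*Proof.* The component $f_1$ vanishes exactly when $z_1=\zeta(z_2,z_3)$, where $\zeta=(1-\xi_2)^{-2}-1>0$. Let $h=(h_2,h_3)$ be the planar field obtained from $(f_2,f_3)$ by setting $z_1=\zeta$. With $t=1-\xi_2$,
$$h_2+100h_3=\frac12-\frac{3t}{2\sqrt{1+5t^2}}.\tag{15}$$
This is strictly decreasing in $t$. It vanishes at $t=1/2$, that is, when $z_2+z_3=3$. Hence $h$ has just one zero, where $\xi_2=1/2$ and $\xi_3=3/4$, namely $(z_2,z_3)=(20/9,7/9)$.

Since $q'(1/2)=19/27$, the Jacobian of $h$ at this zero is
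$$\begin{pmatrix}\frac1{288}&\frac1{288}+\frac{27}{128}\\[3pt]-\frac1{3200}&-\frac{31}{12800}\end{pmatrix}.$$
Its trace is positive and its determinant is $3/51200$, so both eigenvalues have positive real part. There is therefore a positive definite quadratic form $Q$, centred at the zero, such that $\nabla Q\cdot h>0$ on the ellipse $Q=\beta_0$ for all small $\beta_0>0$.

Next consider three lines.

- On $z_2+100z_3=400$, with $z_2,z_3\ge0$, we have $z_2+z_3\ge4$. So (15) is negative there.
- On $z_3=0$ we have $h_3=\xi_2/200>0$. So for a small $\beta_3>0$, $h_3>0$ whenever $z_3=\beta_3$ and $0\le z_2\le400$.
- On $z_2=0$, with $\beta_3\le z_3\le4$, we have $h_2=\frac32q(1-\xi_2)>0$. So for a small $\beta_2>0$, $h_2>0$ whenever $z_2=\beta_2$ and $\beta_3\le z_3\le4$.

Consequently
$$S=\{z_2\ge\beta_2,\ z_3\ge\beta_3,\ z_2+100z_3\le400,\ Q\ge\beta_0\}$$
is a trap for $h$. Alter $\zeta$ away from $S$ so that it is smooth on $\mathbb R^2$, and put
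$$T=\{z:(z_2,z_3)\in S,\ -\beta_1\le z_1-\zeta(z_2,z_3)\le\beta_1\}.$$
Choose $\beta_1>0$ so small that, on $T$, $z_1$ is positive and $(f_2,f_3)$ is non-zero and satisfies the four strict boundary inequalities of $S$. This choice does not depend on $\Lambda$.

On the face $z_1-\zeta=\beta_1$ the quantity $\xi_1+\xi_2-1$ is negative, and on the opposite face it is positive. Both faces are compact. For large $\Lambda$, the derivative $f_1-\nabla\zeta\cdot(f_2,f_3)$ of $z_1-\zeta$ along $f$ therefore has these same signs. $\square$

Fix $\Lambda$ and $T$. The network has five OD pairs and two small positive rational parameters, $\lambda$ and $\nu$.

OD pair $k\le4$ has an *upper* bundle $k0$, with vector $(0,1)$ and weight $\mu_k$. It also has *lower* bundles $ki$, with vectors $(s_{ki},0)$ and weights $\nu^2p_{ki}$. Here $i=1,2$ for $k\le3$, and $i=1$ for $k=4$. The values are as follows, with the last column defining the demands.

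| $k$ | $s_{k1}$ | $s_{k2}$ | $p_{k1}$ | $p_{k2}$ | $\mu_k$ | $\mu_k\rho_k$ |
|---|---|---|---|---|---|---|
| 1 | $-1$ | $\lambda^2$ | $2/3$ | $1/3$ | $3\Lambda$ | $\lambda^{-6}$ |
| 2 | $\lambda$ | $-\lambda^2$ | $3/5$ | $2/5$ | $5/(2\lambda^2)$ | $5\lambda^{-4}$ |
| 3 | $1$ | $\lambda^2$ | $1/2$ | $1/2$ | $1/50$ | $\lambda^{-6}$ |
| 4 | $0$ | | $1$ | | $1$ | $\lambda^{-6}$ |

OD pair 5 has demand $2/\nu$ and two bundles, $5+$ and $5-$. Their vectors are $(1,0)$ and $(0,0)$, and each has weight $\nu$. Finally $b=(1/\nu,\nu)$, so that $E$ is given by
$$\sum_{k\le4}Y_{k0}=\nu,\qquad Y_{5+}+\sum_{r\text{ lower}}s_rY_r=\frac1\nu.\tag{16}$$

Let $(l_1,l_2,l_3)=(1,\lambda^2,1)$. Define a linear map $Z$ from bundle flows to $\mathbb R^3$ by
$$(ZY)_k=l_k\mu_k(Y_{k1}+p_{k1}Y_{k0}).$$
It will be shown that $ZF(Y)$ is close to $\frac12f(ZY)$.

For $z\in T$ define
$$W_{k1}=z_k/l_k,\qquad W_{k2}=\mu_k\rho_k-W_{k1}\quad(k\le3),\qquad W_{41}=\lambda^{-6}.$$
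These are positive when $\lambda$ is small. Writing $w=(u,v)$, put
$$H_0=\frac{u^2}2+\frac12\sum_{r\text{ lower}}W_r(s_ru-v)_+^2,\qquad P_r(z)=\frac1{\sqrt{2\pi}}\iint W_r(s_ru-v)_+\,e^{-H_0}\,du\,dv,$$
and
$$f^\lambda_k(z)=l_k\mu_k\big(p_{k1}P_{k2}(z)-p_{k2}P_{k1}(z)\big),\qquad k=1,2,3.$$

**Lemma 4.** *As $\lambda\to0$, $f^\lambda\to\frac12f$ uniformly on $T$.*

*Proof.* The integrals $P_r$ are choice probabilities. Let $u$ be a standard normal random variable. Let the variables $\Theta_r$ be independent of $u$ and of each other, with $\Pr(\Theta_r>t)=e^{-t^2/2}$ for $t\ge0$. Give lower bundle $r$ the score
$$\Xi_r=s_ru-\Theta_r/\sqrt{W_r}.$$
Then $\Pr(\Xi_r\le v\mid u)=\exp(-W_r(s_ru-v)_+^2/2)$. Differentiating in $v$ shows that $P_r$ is the probability that $\Xi_r$ is the largest of the seven scores.

Let $\lambda\to0$, with $z$ tending to a point of $T$. The scores are
$$\Xi_{31}=u-\frac{\Theta_{31}}{\sqrt{z_3}},\qquad\Xi_{21}=\lambda\Big(u-\frac{\Theta_{21}}{\sqrt{z_2}}\Big),\qquad\Xi_{k2}=\lambda^2u-\lambda^3(1+o(1))\Theta_{k2}\quad(k=1,3),$$
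$$\Xi_{11}=-u-\frac{\Theta_{11}}{\sqrt{z_1}},\qquad\Xi_{22}=\lambda^2\Big(-u-\frac{\Theta_{22}}{\sqrt5}+o(1)\Big),\qquad\Xi_{41}=-\lambda^3\Theta_{41}.$$
Almost surely, the bundle with the largest score is eventually the following.

- If $u>0$, it is $31$ when $\Theta_{31}<u\sqrt{z_3}$. Failing that, it is $21$ when $\Theta_{21}<u\sqrt{z_2}$. Failing both, it is whichever of $12$ and $32$ has the smaller $\Theta$.
- If $u<0$, it is $11$ when $\Theta_{11}<|u|\sqrt{z_1}$. Failing that, it is $22$ when $\Theta_{22}<|u|\sqrt5$. Failing both, it is $41$.

The integral of $e^{-tu^2/2}$ against the normal density over either half line is $\frac12(1+t)^{-1/2}$. Bounded convergence therefore gives
$$2P_{31}\to1-\xi_3,\qquad2P_{21}\to\xi_3-\xi_2,\qquad2P_{12},\ 2P_{32}\to\tfrac12\xi_2,$$
$$2P_{11}\to1-\xi_1,\qquad2P_{22}\to\xi_1-(6+z_1)^{-1/2}=q(\xi_1).$$
The convergence is uniform, because $T$ is compact and $z$ was allowed to vary. From the table,
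$$f^\lambda=\Big(\Lambda(2P_{12}-P_{11}),\ \ \tfrac32P_{22}-P_{21},\ \ \tfrac1{100}(P_{32}-P_{31})\Big).$$
Comparison with (14) completes the proof. $\square$

**Lemma 5.** *Fix a small $\lambda$. For all small $\nu$, condition (7) holds, and*
$$ZF(Y)=f^\lambda(ZY)+O(\sqrt\nu)$$
*uniformly over $Y\in E$ with $ZY\in T$. Moreover, every $z\in T$ equals $ZY$ for some $Y\in E$.*

*Proof.* Constants may now depend on $\lambda$. Let $Y\in E$. By (16), $\nu Y_{5\pm}=1+O(\nu)$, and $Y_{41}\ge1$ for small $\nu$. Retain in $H$ only the terms from OD pair 5, the term for swaps from $41$ to $40$, and the terms for swaps from upper to lower bundles. Since $|s_r|\le1$,
$$H(Y,w)\ge\tfrac14u^2+\tfrac12(-v)_+^2+\tfrac12\nu^3(v-|u|)_+^2 .\tag{17}$$
This proves (7). Integrating first in $v$, it also gives
$$\iint|u|\,e^{-H}\,du\,dv=O(\nu^{-3/2}).\tag{18}$$

Now consider the three kinds of swap that contribute to $\Phi_{k1}+p_{k1}\Phi_{k0}$, for $k\le3$. Swaps between the two lower bundles contribute $O(\nu^2|u|)$. Swaps out of the upper bundle contribute
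$$\nu^2p_{k1}p_{k2}Y_{k0}\big[(v-s_{k1}u)_+-(v-s_{k2}u)_+\big]=O(\nu^3|u|).$$
Adding the swaps into the upper bundle gives
$$(Z\Phi)_k=l_k\mu_k\big[p_{k1}\mu_kY_{k2}(s_{k2}u-v)_+-p_{k2}\mu_kY_{k1}(s_{k1}u-v)_+\big]+O(\nu^2|u|).\tag{19}$$
By (18), the remainder in (19) contributes $O(\sqrt\nu)$ to $ZF$.

Suppose that $z=ZY\in T$. Then $\mu_kY_{ki}=W_{ki}+O(\nu)$ for each lower bundle, and $H=H_0+O(\nu\|w\|^2)$. Both $H$ and $H_0$ are at least $\frac14u^2+\frac12(-v)_+^2$. So replacing $\mu_kY_{ki}$ by $W_{ki}$ and $H$ by $H_0$ changes the integral of the main term in (19) by at most
$$O(\nu)\iint(1+u^2+v^2)\,(|u|-v)_+\,e^{-u^2/4-(-v)_+^2/2}\,du\,dv=O(\nu).$$
After this replacement, the main term gives exactly $f_k^\lambda(z)$.

For the last assertion, take $Y_{k0}=\nu/4$ and $Y_{ki}=W_{ki}/\mu_k-p_{ki}\nu/4$, and determine $Y_{5\pm}$ from (16). These flows meet the demands, are positive for small $\nu$, and satisfy $ZY=z$. $\square$

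**Theorem 1.** *There is a network with five OD pairs and positive, affine, monotone link costs, whose Jacobian is skew-symmetric of rank two, with the following property. There are a non-empty relatively open set $U_0\subset D$ and constants $c,d>0$ and $\kappa>1$ such that, for every $X^0\in U_0$:*

1. *For every sequence of step lengths in $(0,1]$ with divergent sum, the iterates (2) stay in $D$. For all large $n$, $\|\phi(X^n)\|\ge c/\tau_n$, and there is an $m$ with $\tau_n\le\tau_m\le\kappa\tau_n$ and $\|X^m-X^n\|\ge d$.*
2. *For all large $\tau$, the solution of (1) satisfies $\|X(\tau')-X(\tau)\|\ge d$ for some $\tau'\in[\tau,\kappa\tau]$.*

*In both cases neither the route flows nor the link flows converge.*

*Proof.* By Lemmas 3 and 4, $\lambda$ can be fixed so that $T$ is a trap for $f^\lambda$. Let the functions $g_i$ define $T$. By Lemma 5, for small $\nu$ condition (7) holds and the functions $g_i\circ Z$ define a trap for $F$ in $E$.

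Apply Lemma 2, and let $U_0$ be the interior of $U$ in $D$ with the equilibria removed. These equilibria satisfy the two independent equations (16), so $U_0$ is open and non-empty. This proves part 1.

For part 2, use a fixed step length and let it tend to zero. Since $\phi$ is Lipschitz, the iterates converge to the solution of (1) uniformly on bounded time intervals. The quantities $d$, $\kappa$ and $\tau_*$ in Lemma 2 do not depend on the step lengths, so (9) passes to the limit.

Finally, each route is a single link, so the link flows are the route flows. $\square$

The example satisfies the hypotheses of Theorem 5 of Mounce and Carey (2015). That theorem therefore cannot be read as giving convergence to a single equilibrium. Restoring the condition $\sum\alpha_n^2<\infty$ of Powell and Sheffi (1982) does not help. Nor does choosing the step lengths adaptively, since Theorem 1 covers every sequence in $(0,1]$ with divergent sum. Under MSA the swap vector decays no faster than a multiple of $1/\log n$, and the flows move by at least $d$ at some point between iterations $n$ and $n^{2\kappa}$, for every large $n$.

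The time scale in part 2 is the shortest possible. By Lemma 1 and (3), for any continuously differentiable monotone costs, a solution of (1) travels at most $2\sqrt2B\log(\tau'/\tau)$ between times $\tau$ and $\tau'$. Moving a fixed distance therefore always requires time to be multiplied by a fixed factor greater than one.

The negative entries of the cost Jacobian are not essential. Adding a large multiple of the total network flow to every link cost makes all entries positive, preserves monotonicity, and leaves $\phi$ unchanged.

## 5 Convergence of the route swap processes with separable costs

Suppose now that each $c_i$ is a continuous non-decreasing function of the flow $x_i$ on link $i$ alone. The indices $r$ and $s$ again refer to routes, and $\rho=\sum_k\rho_k$. The objective function of Beckmann et al. (1956), $\sum_i\int_0^{x_i}c_i(t)\,dt$, has gradient $C$, and its minimisers on $D$ are the equilibria. Fix a minimiser $X^*$, and let $\Pi(X)$ be the excess of this function over its minimum.

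The length of a trajectory will be bounded by the method of Łojasiewicz and Kurdyka (see Kurdyka, 1998). The gradient inequality used in that method can fail for smooth convex functions (Bolte et al., 2010). Moreover, the inequality needed here involves $V$, which gives little weight to lightly used routes. It will be derived from the following result, in which an *elementary vector* of a subspace is a non-zero member of minimal support.

**Theorem 2. (Rockafellar, 1969)** *A subspace of $\mathbb R^\ell$ has only finitely many elementary vectors up to scalar multiples. Every non-zero member $y$ is a sum of at most $\ell$ elementary vectors $z$, each having $z_jy_j>0$ whenever $z_j\ne0$.*

**Lemma 6.** *There is a non-increasing function $\Omega:(0,\infty)\to[0,\infty)$ such that*
$$\Omega(\Pi(X))\sqrt{V(X)}\ge1\quad\text{whenever }\Pi(X)>0,\qquad\int_0^\infty\Omega(s)\,ds\le\Gamma_0\sqrt\rho ,$$
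*where $\Gamma_0$ depends only on $A$ and the sets $R_k$.*

*Proof.* Let $\ell$ be the number of links plus the number of routes, and consider the subspace
$$\mathcal L=\Big\{(A\Delta,\Delta):\sum_{r\in R_k}\Delta_r=0\text{ for all }k\Big\}\subset\mathbb R^\ell .$$
We may assume that $\mathcal L\neq\{0\}$. Let $\chi$ be the largest absolute ratio of two non-zero entries of an elementary vector of $\mathcal L$.

Let $e_r(X)$ be the excess of $C_r(X)$ over the least cost for its OD pair, and let $x^*=AX^*$. Define $\psi_j(t)=c_j(x_j^*+t)-c_j(x_j^*)$ if $j$ is a link, and $\psi_j(t)=e_j(X^*)$ if $j$ is a route. Given $X\in D$, let $y\in\mathcal L$ correspond to $\Delta=X-X^*$. Direct substitution gives
$$\Pi(X)=\sum_j\int_0^{y_j}\psi_j(t)\,dt,\qquad\sum_j\psi_j(y_j)z_j=\sum_{r\text{ route}}e_r(X)z_r\quad\text{for all }z\in\mathcal L.\tag{20}$$
Also $\psi_j(y_j)y_j\ge0$ for every $j$. For a route this holds because $e_j(X^*)>0$ forces $X_j^*=0$.

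Fix $j$ with $y_j\ne0$. In the decomposition of $y$ given by Theorem 2, some summand $z$ has $|z_j|\ge|y_j|/\ell$. For this $z$, all the terms $\psi_i(y_i)z_i$ are non-negative, and $(z_r)_+\le(y_r)_+\le X_r$ for each route. Since $\sum_rX_re_r^2\le V$, (20) and the Cauchy-Schwarz inequality give
$$|\psi_j(y_j)|\,|z_j|\le\sum_re_r(X)(z_r)_+\le\Big(\sum_r(z_r)_+\Big)^{1/2}\sqrt V\le\sqrt{\ell\chi|z_j|V}.$$
Hence
$$\sqrt{|y_j|}\,|\psi_j(y_j)|\le\ell\sqrt{\chi V}.\tag{21}$$

For each $j$ and each sign, let $t_{j\pm}$ be the largest value of $\pm y_j$ over $D$. It is at most $\rho$ times a constant depending on $A$. On $[0,t_{j\pm}]$ the function $|\psi_j(\pm t)|$ is continuous and non-decreasing. Let $I_{j\pm}(t)$ be its integral from $0$ to $t$, and define
$$\Omega_{j\pm}(s)=\frac1{\sqrt t\,|\psi_j(\pm t)|}\quad\text{if }s=I_{j\pm}(t)>0,\qquad\Omega_{j\pm}(s)=0\quad\text{if }s>I_{j\pm}(t_{j\pm}).$$
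This function is non-increasing. The substitution $s=I_{j\pm}(t)$ shows that its integral is at most $2\sqrt{t_{j\pm}}$.

If $\Pi(X)>0$, then by (20) some $j$ has $I_{j\pm}(|y_j|)\ge\Pi(X)/\ell$, where the sign is that of $y_j$. By (21),
$$\ell\sqrt{\chi V}\;\Omega_{j\pm}(\Pi(X)/\ell)\ge1 .$$
So $\Omega(s)=\ell\sqrt\chi\sum_{j,\pm}\Omega_{j\pm}(s/\ell)$ has the required properties. $\square$

**Theorem 3.** *Suppose that the link costs are separable, continuous and non-decreasing. There is a constant $\Gamma$, depending only on $A$ and the sets $R_k$, such that:*

1. *Every solution of (1) in $D$ satisfies $\int_0^\infty G\,d\tau\le\Gamma\rho$ and converges to a single equilibrium.*
2. *If the costs are also Lipschitz, there is an $\bar\alpha>0$ such that, whenever all $\alpha_n\le\bar\alpha$ and $\sum\alpha_n=\infty$, the iterates (2) satisfy $\sum_n\alpha_nG(X^n)\le2\Gamma\rho$ and converge to a single equilibrium.*

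*Proof.* Put $\Gamma=\sqrt N\,\Gamma_0$, and note that $B\le N\rho$. If $\Pi=0$ then $G=0$. Otherwise (3) and Lemma 6 give
$$G\le\sqrt B\,\Omega(\Pi)\,V.$$
Along (1), $d\Pi/d\tau=C\cdot\phi=-V$. Hence $\int G\,d\tau\le\sqrt B\int\Omega\le\Gamma\rho$.

For (2), let $L_C>0$ be a Lipschitz constant of $C$. Choose $\bar\alpha\le1/(2L_CB)$ small enough to preserve feasibility, and write $\Pi_n=\Pi(X^n)$. By (3),
$$\Pi_{n+1}\le\Pi_n-\alpha_nV(X^n)+L_CB\alpha_n^2V(X^n)\le\Pi_n-\tfrac12\alpha_nV(X^n).$$
Since $\Omega$ is non-increasing,
$$\alpha_nG(X^n)\le2\sqrt B\int_{\Pi_{n+1}}^{\Pi_n}\Omega(s)\,ds,$$
and summing over $n$ gives the bound.

In both cases (3) shows that the trajectory has finite length, so it has a limit. The total time is infinite and $G$ is continuous, so $G$ vanishes at the limit. $\square$

Part 2 applies to MSA from some iteration onwards, provided that the earlier iterates are feasible. The quantity $\rho^{-1}\int G\,d\tau$ is the average number of route changes per traveller. For separable costs it is thus bounded independently of the cost functions, the demands and the starting point, whereas in Theorem 1 it is infinite.

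The proof does not use the fact that $A$ has entries $0$ and $1$. It therefore also covers $C(X)=A_0^TA_0X+C_0$ for any real matrix $A_0$, on treating $C_0^T$ as one further row of $A$ with constant cost. Hence the Jacobian in Theorem 1 cannot be replaced by a symmetric positive semidefinite one.

## 6 Conclusion

The paper asked whether the convergence of pairwise route swapping to the equilibrium set can be improved to convergence to a single equilibrium. For monotone costs it cannot, even when they are affine. From an open set of starting points the flows keep moving, in continuous time and under every sequence of step lengths in $(0,1]$ with divergent sum. For separable, continuous, non-decreasing costs the improvement does hold, with Lipschitz costs and small steps required in the discrete case.

The example has very many links, and no attempt was made to minimise its size or to estimate $d$ and $\kappa$. The results do not decide whether non-convergence can occur with a single OD pair, or with strictly monotone link costs.
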